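# A sharp phase transition in the second-order Poincaré inequality for Poisson approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grygierek bounded the total variation distance between an $\mathbb N_0$-valued Poisson functional and a Poisson law by an expression containing the square roots of two integrals of second-order differences. We determine how far this bound can be improved. One integral can be omitted and the other can be replaced by a smaller quantity $\gamma$. The resulting bound holds without the square root and with an absolute constant, and no higher power of $\gamma$ is admissible. For a large mean $\theta$ there is a phase transition. Among functionals with variance $\theta$, first-order differences in $\{0,1\}$ and $\gamma\le r\le\theta$, the worst error has order $r/\theta$ below, and order $\sqrt r/\theta$ above, a window of width $O(\theta^{-2})$ around $r=1/\theta$. Above the window the original bound is attained up to a constant.

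## 1 Introduction and main results

Let $\eta$ be a Poisson point process on a Borel space $\mathbb X$ with $\sigma$-finite non-atomic intensity measure $\mu$, and let $F=f(\eta)$ take values in $\mathbb N_0$. Put $D_xF=f(\eta+\delta_x)-f(\eta)$ and $D^2_{x,y}F=D_yD_xF$. We write $F\in\operatorname{dom}D$ if $\mathbb EF^2$ and $\mathbb E\int(D_xF)^2\mu(dx)$ are finite. We ask what these two difference operators reveal about the total variation distance between $F$ and a Poisson variable $\mathcal P(\theta)$ with mean $\theta$.

Throughout, $L_\theta=(1-e^{-\theta})/\theta$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 1.1 A second-order Poincaré inequality without square roots

Define
$$\gamma_1(F)=\int_{\mathbb X^3}\big(\mathbb E(D^2_{x_1,x_3}F)^4\,\mathbb E(D^2_{x_2,x_3}F)^4\,\mathbb E(D_{x_1}F)^4\,\mathbb E(D_{x_2}F)^4\big)^{1/4}d\mu^3,$$
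$$\gamma_2(F)=\int_{\mathbb X^3}\big(\mathbb E(D^2_{x_1,x_3}F)^4\,\mathbb E(D^2_{x_2,x_3}F)^4\big)^{1/2}d\mu^3,$$
$$\gamma_{3,P}(F)=\int_{\mathbb X}\big(\mathbb E|D_xF(D_xF-1)|^2\,\mathbb E|D_xF|^2\big)^{1/2}\mu(dx).$$
Combining Peccati's bound [Pec11] with the method of Last, Peccati and Schulte [LPS16], Grygierek [Gry19] obtained, for $F\in\operatorname{dom}D$,
$$d_{TV}(F,\mathcal P(\theta))\le L_\theta\Big(2\sqrt{\gamma_1(F)}+\sqrt{\gamma_2(F)}+\gamma_{3,P}(F)+|\mathbb EF-\theta|+|\operatorname{Var}F-\theta|\Big).\tag{1.1}$$
The third summand is printed there as $\gamma_{3,P}(F)/\theta$. Remark 5.2 shows that this extra factor is incorrect for large $\theta$. This does not affect the limit theorem of [Gry19].

Our bounds use $R_x=\mu(\{y:D^2_{x,y}F\neq0\})$ and the three quantities
$$\alpha(F)=|\operatorname{Var}F-\mathbb EF|,\qquad \beta(F)=\int_{\mathbb X}\mathbb E[D_xF(D_xF-1)]\,\mu(dx),\qquad \gamma(F)=\int_{\mathbb X}\mathbb ER_x^2\,\mu(dx).$$
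All differences of $F$ are integers, so the Cauchy–Schwarz inequality gives
$$0\le\beta(F)\le\gamma_{3,P}(F),\qquad \gamma(F)\le\gamma_2(F).$$
We drop the argument $F$ when it is clear.

**Theorem 1.1.** *Let $F\in\operatorname{dom}D$ be $\mathbb N_0$-valued with mean $\theta>0$, and put $\varepsilon=\alpha+\beta+\gamma$. Then*
$$d_{TV}(F,\mathcal P(\theta))\le L_\theta\big(\alpha+12\beta+2\sqrt\gamma\big)\tag{1.2}$$
*and, for an absolute constant $C$,*
$$d_{TV}(F,\mathcal P(\theta))\le L_\theta\Big(C\varepsilon+2\big\lfloor\sqrt{\theta\gamma}+C\varepsilon\big\rfloor\Big).\tag{1.3}$$

Inequality (1.2) is a variant of (1.1) and follows from the usual argument. The main assertion is (1.3), whose integer part vanishes as long as $\sqrt{\theta\gamma}+C\varepsilon<1$. Together they give a linear bound that needs no smallness assumption.

**Corollary 1.2.** *For every $\mathbb N_0$-valued $F\in\operatorname{dom}D$ and every $\theta>0$,*
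$$d_{TV}(F,\mathcal P(\theta))\le C\big(\gamma(F)+\beta(F)+|\mathbb EF-\theta|+|\operatorname{Var}F-\theta|\big).$$

**Remark 1.3.** Let $\mathcal E_d$ be the edge count of [Gry19]. It counts the pairs of points of a stationary Poisson process of intensity $\lambda_d$ in $\mathbb R^d$ that are at distance at most $\delta_d$ and have their midpoint in the unit ball, whose volume is $\kappa_d$. Here $D_x\mathcal E_d$ is Poisson distributed with mean $R_x\le\kappa_d\lambda_d\delta_d^d$, and
$$\alpha=\beta=\gamma=\int R_x^2\,\mu(dx)\le2\kappa_d\lambda_d\delta_d^d\,\mathbb E\mathcal E_d.$$
For bounded means, Corollary 1.2 therefore replaces the term $(\kappa_d\lambda_d\delta_d^d)^{1/2}$ of [Gry19] by its square. For $U$-statistics this rate is already available through couplings [DST16, PS21]. Corollary 1.2 yields it from difference operators alone and applies to arbitrary functionals.

### 1.2 Lower bounds and the phase transition

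For small $\varepsilon$, the right-hand side of (1.3) is $CL_\theta(\alpha+\beta+\gamma)$. For each of the three terms, both the exponent and the dependence on $\theta$ are optimal, even if $\gamma$ is enlarged to $\gamma_2$.

**Theorem 1.4.** *Let $\theta>0$ and let $\chi$ be one of $\alpha,\beta,\gamma_2$. There are $\mathbb N_0$-valued functionals $F_j\in\operatorname{dom}D$ with mean $\theta$ such that $0<\chi(F_j)\to0$, the other two quantities are $o(\chi(F_j))$, and*
$$d_{TV}(F_j,\mathcal P(\theta))\ge c\,L_\theta\,\chi(F_j).$$
*If $c$ is allowed to depend on $\theta$, one can also arrange $\gamma_1(F_j)=o(\chi(F_j))$.*

The integer part in (1.3) reflects a real jump. To describe it, set
$$\Phi(\theta,r)=\sup\big\{d_{TV}(F,\mathcal P(\theta)):\ \mathbb EF=\operatorname{Var}F=\theta,\ \beta(F)=0,\ \gamma(F)\le r\big\},$$
where $F\in\operatorname{dom}D$ is $\mathbb N_0$-valued and $(\mathbb X,\mu)$ may vary. The condition $\beta=0$ says that $D_xF\in\{0,1\}$ almost everywhere. For these functionals only the two square roots remain in (1.1).

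**Theorem 1.5 (Phase transition).** *There are absolute constants $c,C,\theta_0>0$ such that the following holds for all $\theta\ge\theta_0$.*

*(a) If $0<r\le\theta^{-1}-C\theta^{-2}$, then*
$$c\,\frac r\theta\le\Phi(\theta,r)\le C\,\frac r\theta.$$

*(b) If $\theta^{-1}+C\theta^{-2}\le r\le\theta$, then*
$$c\,\frac{\sqrt r}\theta\le\Phi(\theta,r)\le2\,\frac{\sqrt r}\theta,$$
*and the lower bound is achieved by a functional with $\gamma_1\le r$ and $\gamma_2\le r$.*

Thus the worst error jumps from order $\theta^{-2}$ to order $\theta^{-3/2}$ as $\theta r$ passes $1$. In the range of part (b), inequality (1.1) is sharp up to an absolute constant.

**Remark 1.6.** If the constraint $\gamma\le r$ is replaced by $\max\{\gamma_1,\gamma_2\}\le r$, part (b) and the upper bound in (a) remain true, so the jump occurs at the same place. We prove the lower bound in (a) only for the constraint on $\gamma$. We do not determine $\Phi$ for $r>\theta$.

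The Malliavin–Stein bounds for Poisson approximation in [Pec11, BP14, Kro17, Gry19] contain the $L^1$-fluctuation of a random scalar product, and square roots appear when it is estimated by a standard deviation. Square roots also occur in the recent four-moment bounds of [Zhe26]. We are not aware of an earlier general bound that is linear in $\gamma_2$.

Our proof rounds the Clark–Ocone integrand of $F$ to $\{0,1\}$. This shows that, with high probability, $F$ is a fixed integer plus the final value of a counting process. The phase transition occurs where that integer can become negative.

Several ingredients have precedents. Poisson approximation through compensators goes back to [Bro83, BB92]. Selecting points by an extra uniform mark is the Poisson embedding of [BM96]; see [HPR24] for its relation to the Clark–Ocone formula. Time marks are used for Gaussian second-order Poincaré inequalities in [Tra22, TY26]. Absorbing a one-signed error into $\mathbb EF-\operatorname{Var}F$ is familiar from negatively related indicators [BHJ92, Chapter 2]. Matching two moments by an integer shift is the idea of translated Poisson approximation [BC02].

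Section 2 collects the tools, and Section 3 proves the upper bounds. Section 4 builds the examples for Theorem 1.4 and for the range below the threshold. Section 5 gives the example above the threshold and proves Theorem 1.5.

## 2 Preliminaries

### 2.1 The Chen–Stein method

Let $\mathcal G$ be the set of bounded $g:\mathbb N_0\to\mathbb R$ whose increments $\Delta g(i)=g(i+1)-g(i)$ satisfy $|\Delta g|\le1$. The solutions of the Chen–Stein equation for indicator test functions are bounded and have increments at most $L_\theta$ [BHJ92, Lemma 1.1.1]. Hence
$$d_{TV}(F,\mathcal P(\theta))\le L_\theta\sup_{g\in\mathcal G}|\mathcal S(g)|,\qquad \mathcal S(g)=\mathbb E[Fg(F)-\theta g(F+1)].\tag{2.1}$$

For the lower bounds, $z$ is a complex number with $|z|=1$, and $w=z-1$. We use
$$2\,d_{TV}(F,\mathcal P(\theta))\ge|\mathbb Ez^F-e^{\theta w}|,\qquad |e^{\theta w}|=e^{-\theta|w|^2/2}.\tag{2.2}$$

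### 2.2 The Clark–Ocone formula

Realize $\eta$ as the projection of a Poisson process $\xi$ on $\mathbb X\times[0,1]^2$ with intensity measure $\nu=\mu\otimes dt\otimes du$. We write $\bar x=(x,t,u)$ and $\bar y=(y,t',u')$, and call the second coordinate time.

Let $\mathbb E_t$ denote conditional expectation given the points with time less than $t$, in the version obtained by integrating out the other points. For a functional $G$ of $\eta$,
$$D_{\bar y}G=D_yG,\qquad D_{\bar y}\mathbb E_tG=\mathbf 1\{t'<t\}\,\mathbb E_tD_yG.\tag{2.3}$$

A function $h(\xi,\bar x)$ is *predictable* if it depends on $\xi$ only through the points with time less than $t$. For predictable $h\in L^2(\mathbb P\otimes\nu)$, let $I(h)$ be its stochastic integral against $\xi-\nu$. We use the following facts from [LP11a, LP11b].

* **Isometry.** We have $\mathbb EI(h)=0$ and $\mathbb E[I(h)I(h')]=\mathbb E\int hh'\,d\nu$. If $h$ is also integrable, then $I(h)=\sum_{\bar x\in\xi}h(\xi,\bar x)-\int h\,d\nu$.
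* **Clark–Ocone formula.** Every square-integrable functional $G$ of $\xi$ satisfies $G=\mathbb EG+I(\bar x\mapsto\mathbb E_tD_{\bar x}G)$.
* **Poincaré inequality.** We have $\operatorname{Var}G\le\mathbb E\int(D_{\bar x}G)^2\nu(d\bar x)$. By truncation this holds for all integrable $G$.
* **Mecke's formula.** We have $\mathbb E\sum_{\bar x\in\xi}h(\xi,\bar x)=\mathbb E\int h(\xi+\delta_{\bar x},\bar x)\,\nu(d\bar x)$ for every measurable $h$ for which either side converges absolutely.

## 3 Proof of Theorem 1.1

We may assume $\varepsilon<\infty$. In this section the constants implied by $O(\cdot)$ are absolute. Put
$$V_x=\mathbf 1\{D_xF=1\},\qquad U_x=D_xF-V_x,$$
and define the predictable functions
$$\psi=\mathbb E_tD_xF,\qquad p=\mathbb E_tV_x,\qquad a=p(1-p).$$
Then $F=\theta+I(\psi)$ and $\psi=p+\mathbb E_tU_x$. Every integer $i\notin\{0,1\}$ satisfies $|i|\le i^2\le2i(i-1)$, so
$$\mathbb E\int|U_x|\,\mu(dx)\le\mathbb E\int U_x^2\,\mu(dx)\le2\beta.\tag{3.1}$$
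Moreover $|D_yV_x|\le\mathbf 1\{D^2_{x,y}F\ne0\}$. By the symmetry of $D^2F$,
$$\int|D_yV_x|\,\mu(dy)\le R_x,\qquad\int|D_yV_x|\,\mu(dx)\le R_y.\tag{3.2}$$
With (2.3) and Jensen's inequality this gives
$$\int|D_{\bar y}p|\,d\nu\le\bar R_y:=\int_0^1\mathbb E_tR_y\,dt,\qquad\int\mathbb E\bar R_y^2\,\mu(dy)\le\gamma.\tag{3.3}$$

*Proof of (1.2).* Let $\Gamma=\int pV_x\,d\nu$, which is integrable because $V_x\le(D_xF)^2$. Let $g$ satisfy $|\Delta g|\le1$. Then $|D_xg(F)-V_x\Delta g(F)|\le|U_x|$ and $|D_xg(F)|\le1+|U_x|$. Since $\operatorname{Cov}(F,g(F))=\mathbb E\int\psi\,D_xg(F)\,d\nu$, we obtain from (3.1)
$$\big|\operatorname{Cov}(F,g(F))-\mathbb E[\Gamma\Delta g(F)]\big|\le\mathbb E\int\big(|U_x|+|\mathbb E_tU_x|(1+|U_x|)\big)\,d\nu\le6\beta.$$
The choice $g(i)=i$ gives $|\operatorname{Var}F-\mathbb E\Gamma|\le6\beta$.

Both $p$ and $V_x$ lie in $[0,1]$, so $|D_{\bar y}\Gamma|\le R_y+\bar R_y$. The Poincaré inequality yields $\operatorname{Var}\Gamma\le4\gamma$. For $g\in\mathcal G$ we have $\mathcal S(g)=\operatorname{Cov}(F,g(F))-\theta\,\mathbb E\Delta g(F)$, and therefore
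$$|\mathcal S(g)|\le\mathbb E|\Gamma-\theta|+6\beta\le2\sqrt\gamma+\alpha+12\beta.$$
Now apply (2.1). ∎

The proof of (1.3) starts from the observation that $p$ is close to $\{0,1\}$.

**Lemma 3.1.** *We have $a\le(1-t)\,\mathbb E_tR_x$. In particular, $\mathbb E\int a^2d\nu\le\gamma/3$.*

*Proof.* Given the points before time $t$, the remaining points of $\eta$ form a Poisson process with intensity measure $(1-t)\mu$, and $a$ is the conditional variance of $V_x$. The Poincaré inequality for this process and (3.2) give the first claim. The second follows by squaring, applying Jensen's inequality and integrating. ∎

We round $p$ at random, using the mark $u$. Let $\rho(p)=3p^2-2p^3$ and define
$$v=\mathbf 1\{u<\rho(p)\},\qquad Z=\sum_{\bar x\in\xi}v(\xi,\bar x),\qquad\Lambda=\int v\,d\nu,\qquad\varphi=\psi-v.$$
The function $v$ is predictable, and it is integrable because $\rho(p)\le3p$. Thus $Z=\Lambda+I(v)$.

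The map $\rho$ is $\frac32$-Lipschitz on $[0,1]$. From $\rho(p)=p^2(3-2p)$ and $1-\rho(p)=(1-p)^2(1+2p)$ we get
$$\int_0^1(p-v)^2du=4a^2,\qquad p\int_0^1|p-v|\,du\le\rho(p)(1-p)+3a^2,\qquad\rho(p)(1-p)=pa+2a^2.\tag{3.4}$$

**Proposition 3.2.** *The integer-valued variable $X=F-Z$ satisfies*
$$X=\theta+I(\varphi)-\Lambda.\tag{3.5}$$
*Moreover $\mathbb E\int\varphi^2d\nu\le C(\beta+\gamma)$, and there is an integer $\ell$ with $\mathbb E|X-\ell|\le C(\beta+\gamma)$.*

*Proof.* Subtracting $Z=\Lambda+I(v)$ from $F=\theta+I(\psi)$ gives (3.5). Since $\varphi=(p-v)+\mathbb E_tU_x$, it follows from (3.1), (3.4) and Lemma 3.1 that $\mathbb E\int\varphi^2d\nu\le\frac83\gamma+4\beta$.

Next, $\Lambda=\int\rho(p)\,d\nu$, so $|D_{\bar y}\Lambda|\le\frac32\bar R_y$ by (3.3). Hence $\operatorname{Var}\Lambda\le\frac94\gamma$, and (3.5) gives $\operatorname{Var}X\le C(\beta+\gamma)$.

Let $\ell$ be an integer nearest to $\mathbb EX$. As $X$ is an integer, $|\ell-\mathbb EX|\le|X-\mathbb EX|$. Therefore
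$$\mathbb E|X-\ell|\le\mathbb E(X-\ell)^2\le4\operatorname{Var}X.\qquad∎$$

One error term remains that need not be $O(\beta+\gamma)$, namely
$$K=\mathbb E\int v(1-V_x)\,d\nu=\mathbb E\int v(1-p)\,d\nu=\mathbb E\int\rho(p)(1-p)\,d\nu.$$

**Lemma 3.3.** *We have $|\ell+2K|\le C\varepsilon$ and $2K\le\sqrt{\theta\gamma}+C\varepsilon$.*

*Proof.* We have $v^2=v$ and $v\varphi=-v(1-p)+v\,\mathbb E_tU_x$. By the isometry,
$$\operatorname{Var}F=\mathbb E\int(v+\varphi)^2d\nu=\mathbb E\Lambda-2K+O(\varepsilon).$$
Also $\theta=\mathbb E\Lambda+\mathbb EX=\mathbb E\Lambda+\ell+O(\varepsilon)$. Subtracting and using $|\theta-\operatorname{Var}F|\le\varepsilon$ proves the first claim.

For the second, put $\sigma(t)^2=\int\mathbb E(\mathbb E_tD_xF)^2\mu(dx)$. By (3.4), the bound $p\le|\psi|+\mathbb E_t|U_x|$, Lemma 3.1 and the Cauchy–Schwarz inequality,
$$K\le\mathbb E\int|\psi|\,a\,d\nu+C\varepsilon\le\sqrt\gamma\int_0^1(1-t)\sigma(t)\,dt+C\varepsilon.$$
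The function $\sigma$ is nondecreasing by Jensen's inequality, and $\int_0^1\sigma^2dt=\operatorname{Var}F$. Chebyshev's integral inequality gives
$$\int_0^1(1-t)\sigma(t)\,dt\le\frac12\int_0^1\sigma(t)\,dt\le\frac12\sqrt{\operatorname{Var}F}.$$
Finally, $\sqrt{\gamma\operatorname{Var}F}\le\sqrt{\theta\gamma}+\sqrt{\alpha\gamma}\le\sqrt{\theta\gamma}+\varepsilon$. ∎

*Proof of (1.3).* Let $g\in\mathcal G$. Substituting $F=Z+X$ and $\theta=\Lambda+X-I(\varphi)$ gives
$$\mathcal S(g)=\mathbb E[Zg(F)-\Lambda g(F+1)]-\mathbb E[X\Delta g(F)]+\mathbb E[I(\varphi)g(F+1)].$$

By Mecke's formula and the predictability of $v$, the first term equals
$$\mathbb E\int v\,\big(g(F+D_xF)-g(F+1)\big)\,d\nu.$$
Since $|D_xF-1|\le1-V_x+|U_x|$, its modulus is at most $K+2\beta$.

The second term has modulus at most $\mathbb E|X|\le|\ell|+C\varepsilon$.

By the Clark–Ocone formula and the isometry, the third term equals $\mathbb E\int\varphi\,\mathbb E_tD_xg(F+1)\,d\nu$. Its modulus is at most
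$$\mathbb E\int|\varphi|\,(p+\mathbb E_t|U_x|)\,d\nu\le\mathbb E\int p\,|p-v|\,d\nu+C\varepsilon\le K+C\varepsilon.$$
The first step here uses (3.1), Proposition 3.2 and the Cauchy–Schwarz inequality. The second uses (3.4) and Lemma 3.1.

Adding the three bounds and applying Lemma 3.3,
$$|\mathcal S(g)|\le2K+|\ell|+C\varepsilon\le2|\ell|+C\varepsilon.$$
The same lemma gives $|\ell|\le\sqrt{\theta\gamma}+C\varepsilon$. As $\ell$ is an integer, (1.3) follows from (2.1). ∎

*Proof of Corollary 1.2.* Suppose first that $\theta=\mathbb EF$. If $\theta\gamma\le\frac14$, use (1.3) and $\lfloor\frac12+C\varepsilon\rfloor\le2C\varepsilon$. If $\theta\gamma>\frac14$, use (1.2) together with $\sqrt\gamma\le2\sqrt\theta\,\gamma$ and $\sqrt\theta L_\theta\le1$.

For general $\theta$, add $d_{TV}(\mathcal P(\mathbb EF),\mathcal P(\theta))\le|\mathbb EF-\theta|$ and note that $\alpha\le|\mathbb EF-\theta|+|\operatorname{Var}F-\theta|$. The case $\mathbb EF=0$ is trivial. ∎

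## 4 A general construction for the linear lower bounds

We add two independent perturbations to a Poisson variable. Their effects on the variance cancel, but at a suitable point $z$ their effects on the generating function do not. The summands are defined on disjoint parts of $\mathbb X$, so that $\beta,\gamma,\gamma_1,\gamma_2$ are additive.

Let $k\ge3$ and $\delta\in(0,1]$. Consider a Poisson process on the circle $\mathbb R/\mathbb Z$ with uniform intensity of total mass $m$, and let $N$ be its number of points. Call a set of $k$ points *good* if their sum lies in a fixed arc of length $\delta$. Let $Y$ be the number of good subsets of the process, and put
$$G=\mathbf 1\{Y\ge1\},\qquad J=N-G,\qquad\kappa=\mathbb EY=\frac{\delta m^k}{k!},\qquad s=\mathbb EJ-\operatorname{Var}J.$$
Then $J\ge0$ and $D_xJ\in\{0,1\}$. The symbol $o(\cdot)$ refers to either of two regimes:

* **(I)** $\theta$ and $k$ are fixed, $\delta=1$ and $m\to0$.
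* **(II)** $\theta\to\infty$, $m=\theta/2$, $k=\lceil\sqrt\theta\rceil+2$ and $0<k\kappa\le1/\theta$, with estimates uniform in $\kappa$.

Every such $\kappa$ is possible in (II), because $\delta=\kappa k!/m^k\le\kappa$ for large $\theta$.

**Lemma 4.1.** *In both regimes $s=(2+o(1))(k-1)\kappa$ and $\gamma(J)=o(s)$. Uniformly for $\theta|w|^2\le4\pi^2$,*
$$\mathbb Ez^J=\exp\big(w\,\mathbb EJ+\kappa w(1-z^{k-1})+o(\kappa|w|)\big).\tag{4.1}$$
*In regime (I), (4.1) holds for all $|z|=1$ and $\gamma_2(J)=o(s)$. If moreover $k=3$, then $\gamma_1(J)=o(s)$.*

*Proof.* Put $T_j=N(N-1)\cdots(N-j+1)/m^j$, so that $\mathbb E[Y\mid N]=\kappa T_k$. We first show that
$$\omega:=\mathbb E\big[(Y-G)(1+|N-m|/k)\big]=o(\kappa).$$
In regime (I), $Y-G$ vanishes unless $N\ge k+1$, so $\omega=O(m^{k+1})$.

In regime (II), the bound $T_j\le e^{j(N-m)/m}$ gives
$$\mathbb ET_j^4\le\exp\big(m(e^{4j/m}-1-4j/m)\big)\le C\qquad(j\le k).\tag{4.2}$$
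Given $N$, the sums over two different $k$-subsets are independent and uniform, because each subset contains a point outside the other. As $0\le Y-G\le\binom Y2$, we get $\mathbb E[Y-G\mid N]\le\kappa^2T_k^2$. By (4.2), the Cauchy–Schwarz inequality and $\sqrt m\le k$, it follows that $\omega\le C\kappa^2$.

Direct summation gives $\mathbb E[(N-m)T_k]=k$ and $\mathbb E[z^NT_k]=z^ke^{mw}$. Hence $\mathbb EG=\kappa+O(\omega)$ and $\operatorname{Cov}(N,G)=k\kappa+O(k\omega)$, so
$$s=2\operatorname{Cov}(N,G)-2\,\mathbb EG+(\mathbb EG)^2=(2+o(1))(k-1)\kappa.$$
Similarly,
$$\mathbb Ez^J=\mathbb Ez^N-\frac wz\,\mathbb E[z^NG]=e^{mw}(1-\kappa wz^{k-1})+O(\omega|w|).$$
For the stated values of $z$ we have $|e^{mw}|\ge c$. Taking logarithms and using $\mathbb EJ=m-\kappa+o(\kappa)$ proves (4.1).

We turn to the second-order differences. In regime (I), $|D^2_{x,y}J|\le\mathbf 1\{N\ge k-2\}$. Thus $\gamma(J)\le\gamma_2(J)=O(m^{k+1})$ and $\gamma_1(J)=O(m^{2+k/2})$, whereas $s$ has order $m^k$. This proves the claims for (I).

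In regime (II), let $Q=\{x:D_xG=1\}$. If $D^2_{x,y}G\ne0$, then either $x,y\in Q$, or $x$ and $y$ form a good set with $k-2$ points of the process. By the union bound,
$$\mu(Q)\le m\delta\binom N{k-1}=k\kappa T_{k-1},$$
$$R_x\le\mathbf 1_Q(x)\mu(Q)+m\delta\binom N{k-2}\le\mathbf 1_Q(x)\mu(Q)+\frac{k^2\kappa}mT_{k-2}.$$
Using (4.2), we conclude that $\gamma(J)\le C(k\kappa)^3+C(k\kappa)^2k^2/m=o(s)$. ∎

For the second perturbation, let $M$ count the points in a separate region of mass $b$. We use one of two functionals $H$, with $b\to0$ chosen so that $\operatorname{Var}H-\mathbb EH=s$.

* **$H=2M$.** Then $b=s/2$, $\beta(H)=s$ and $D^2H=0$.
* **$H=(M-1)_+$.** Here $\mathbb EH=O(b^2)$, $\mathbb E[H(H-1)]=b^3/3+O(b^4)$ and $\mathbb E\binom H3=O(b^4)$. By continuity a suitable $b$ exists, and $b^3=(3+o(1))s$. Since $D_xH=\mathbf 1\{M\ge1\}$ and $D^2_{x,y}H=\mathbf 1\{M=0\}$ on this region,
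$$\beta(H)=0,\qquad\gamma(H)=\gamma_2(H)=b^3e^{-b}=(3+o(1))s,\qquad\gamma_1(H)=o(s).$$

In both cases
$$\mathbb Ez^H=\exp\big(w\,\mathbb EH+(\tfrac12+o(1))sw^2\big).\tag{4.3}$$
For the first choice this is exact without the $o(1)$. For the second it follows from $|z^h-1-hw-\binom h2w^2|\le\binom h3|w|^3$.

Finally, let $N_0$ count the points in a third region, of mass $\theta-\mathbb EJ-\mathbb EH$. This mass is eventually positive in both regimes.

**Proposition 4.2.** *The functional $F=N_0+J+H$ satisfies $\mathbb EF=\operatorname{Var}F=\theta$. If $k=\lceil\sqrt\theta\rceil+2$, then eventually, in either regime,*
$$d_{TV}(F,\mathcal P(\theta))\ge cL_\theta s.$$
*In regime (I) with $k=3$ the same holds with a constant depending on $\theta$.*

*Proof.* The moment identities hold by construction. Take $z=e^{2\pi i/(k-1)}$. Then $z^{k-1}=1$ and $4\le(k-1)|w|\le2\pi$, so $\kappa|w|\le Cs|w|^2$. If $k=\lceil\sqrt\theta\rceil+2$, then also $\theta|w|^2\le4\pi^2$ and $|w|^2\ge L_\theta$. By (4.1) and (4.3),
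$$\mathbb Ez^F=e^{\theta w}\exp\big((\tfrac12+o(1))sw^2\big).$$
Now (2.2) gives $d_{TV}(F,\mathcal P(\theta))\ge(\frac14+o(1))\,s|w|^2e^{-\theta|w|^2/2}$, which proves both assertions. ∎

*Proof of Theorem 1.4.* Work in regime (I) with $k=\lceil\sqrt\theta\rceil+2$, or with $k=3$ for the last assertion. For $\chi=\gamma_2$, apply Proposition 4.2 with $H=(M-1)_+$. For $\chi=\beta$, apply it with $H=2M$.

For $\chi=\alpha$, take $F=N_0+J$ with $\mathbb EN_0=\theta-\mathbb EJ$. Then $\alpha=s$, $\beta=0$ and $\gamma_2=o(s)$. At $z=e^{\pi i/(k-1)}$, (4.1) gives $\mathbb Ez^F=e^{\theta w}\exp((2+o(1))\kappa w)$. Since $\kappa|w|\ge cs/(k-1)^2$, the claim follows from (2.2). ∎

## 5 Proof of Theorem 1.5

In the notation of Section 3, an example above the threshold should have a negative shift $\ell$, balanced by $2K$. We obtain one by shifting an occupancy count downwards.

**Lemma 5.1.** *There is an absolute constant $C_0$ with the following property. For all large $\theta$ and all integers $1\le k\le\theta/4$, there is an $\mathbb N_0$-valued $F\in\operatorname{dom}D$ with $\mathbb EF=\operatorname{Var}F=\theta$, $\beta(F)=0$ and*
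$$\max\{\gamma_1(F),\gamma_2(F)\}\le\frac{k^2}\theta\Big(1+\frac{C_0k}\theta\Big),\qquad d_{TV}(F,\mathcal P(\theta))\ge\frac{ck}{\theta^{3/2}}.$$

*Proof.* Put $n=\lfloor\theta^2/k\rfloor$. For $A,B\in[-\theta^{-2},\theta^{-2}]$, define $q>0$ and $\lambda$ by
$$nq^2=k+B,\qquad\lambda+nq=\theta+k+A.$$
Since $\theta^2-k<nk\le\theta^2$, we have $|nq-\theta|\le\frac12$ for large $\theta$. Hence $0<\lambda\le k+1$ and $q=(k+B)/(nq)\le\frac13$.

Let $\mathbb X$ consist of a cell $\mathbb X_0$ of mass $\lambda$ and cells $\mathbb X_1,\dots,\mathbb X_n$, each of mass $m=-\log(1-q)$. The total mass is at most $C\theta$. Define
$$S=\eta(\mathbb X_0)+\sum_{i=1}^n\mathbf 1\{\eta(\mathbb X_i)\ge1\},\qquad F=(S-k)_+.$$
Then $D_xF\in\{0,1\}$, so $\beta(F)=0$. Moreover,
$$\mathbb P(S<k)\le e^k\,\mathbb Ee^{-S}\le\exp\big(k-(1-e^{-1})\mathbb ES\big)\le e^{-\theta/4}.\tag{5.1}$$

*Moments.* The variables $F$ and $S-k$ differ only on $\{S<k\}$, where both have modulus at most $k$. So, uniformly in $A$ and $B$,
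$$\mathbb EF-\theta=A+O(e^{-c\theta}),\qquad\mathbb EF-\operatorname{Var}F=B+O(e^{-c\theta}).$$
The left-hand sides are continuous in $(A,B)$. For large $\theta$ they have the signs of $A$ and $B$ on the sides $A=\pm\theta^{-2}$ and $B=\pm\theta^{-2}$, respectively. By the Poincaré–Miranda theorem, both vanish at some point of the square. We fix such a point.

*Second-order differences.* We always have $|D^2_{x,y}F|\le1$. On $\{S\ge k\}$ we have $D^2_{x,y}F=D^2_{x,y}S$, which vanishes unless $x$ and $y$ lie in a common cell $\mathbb X_i$ with $i\ge1$. For all other pairs, (5.1) gives $\mathbb E(D^2_{x,y}F)^4\le e^{-\theta/4}$. Consequently,
$$\max\{\gamma_1(F),\gamma_2(F)\}\le nm^3+C\theta^3e^{-\theta/16}.$$
The first asserted inequality follows, because
$$nm^3=\frac{(nq^2)^2}{nq}\big(1+O(q)\big)=\frac{k^2}\theta\big(1+O(k/\theta)\big).$$

*Distance.* Take $z=e^{i/\sqrt\theta}$. Expanding the logarithms,
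$$\mathbb Ez^{S-k}=\exp\big(\lambda w+n\log(1+qw)-k\log(1+w)\big)=e^{\theta w}\exp\Big(-\frac{k-nq^3}3w^3+O(k\theta^{-2})\Big).$$
For large $\theta$ we have $k/2\le k-nq^3\le k$. Also $k|w|^3\le\theta^{-1/2}$ and $|e^{\theta w}|\ge e^{-1/2}$. Therefore $|\mathbb Ez^{S-k}-e^{\theta w}|\ge ck\theta^{-3/2}$. By (5.1) the same holds with $F$ in place of $S-k$, and (2.2) completes the proof. ∎

*Proof of Theorem 1.5.* (a) Let $C_1$ be the constant in (1.3), and suppose that $r\le\theta^{-1}-3C_1\theta^{-2}$. Every functional in the definition of $\Phi(\theta,r)$ has $\varepsilon=\gamma\le r$, so
$$\sqrt{\theta\gamma}+C_1\varepsilon\le1-\frac{3C_1}{2\theta}+\frac{C_1}\theta<1.$$
The integer part in (1.3) vanishes, and $\Phi(\theta,r)\le C_1r/\theta$.

For the lower bound, apply Proposition 4.2 in regime (II), with $H=(M-1)_+$ and $k\kappa=r/7$. Then $\beta(F)=0$, $s=(\frac27+o(1))r$ and $\gamma(F)=(3+o(1))s$. For large $\theta$ we get $\gamma(F)\le r$ and $d_{TV}(F,\mathcal P(\theta))\ge cr/\theta$.

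(b) The upper bound is (1.2). For the lower bound, let $\theta^{-1}+C_0\theta^{-2}\le r\le\theta$ and put
$$C_2=\max\{4,\sqrt{1+C_0}\},\qquad k=\max\{1,\lfloor\sqrt{\theta r}/C_2\rfloor\}.$$
Then $k\le\theta/4$ and $k^2\theta^{-1}(1+C_0k/\theta)\le r$, so the functional of Lemma 5.1 has $\gamma\le\max\{\gamma_1,\gamma_2\}\le r$. Since $k\ge\sqrt{\theta r}/(2C_2)$, its distance from $\mathcal P(\theta)$ is at least $c\sqrt r/\theta$. ∎

**Remark 5.2.** A positive shift shows that $\gamma_{3,P}$ cannot be divided by $\theta$ in (1.1). Let $F=1+N+2M$, where $N$ and $M$ count the points in disjoint sets of masses $\theta-2$ and $\frac12$. Then $\mathbb EF=\operatorname{Var}F=\theta$, $\gamma_1=\gamma_2=0$ and $\gamma_{3,P}=2$, so the bound as printed in [Gry19] is at most $2\theta^{-2}$. However,
$$\mathbb Ez^F=\exp\big(\theta w+w^3/3+O(|w|^4)\big),$$
and (2.2) at $z=e^{i/\sqrt\theta}$ gives a distance of at least $c\theta^{-3/2}$ for large $\theta$.

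The extra factor comes from the bound used in [Pec11] for second differences of the Chen–Stein solution; compare [Kro17]. Bounding these by twice the first differences gives (1.1) as stated here.

## References

[BB92] A. D. Barbour and T. C. Brown. The Stein–Chen method, point processes and compensators. *Ann. Probab.* 20 (1992).

[BC02] A. D. Barbour and V. Čekanavičius. Total variation asymptotics for sums of independent integer random variables. *Ann. Probab.* 30 (2002).

[BHJ92] A. D. Barbour, L. Holst and S. Janson. *Poisson Approximation.* Oxford University Press, 1992.

[BM96] P. Brémaud and L. Massoulié. Stability of nonlinear Hawkes processes. *Ann. Probab.* 24 (1996).

[BP14] S. Bourguin and G. Peccati. Portmanteau inequalities on the Poisson space: mixed regimes and multidimensional clustering. *Electron. J. Probab.* 19 (2014).

[Bro83] T. C. Brown. Some Poisson approximations using compensators. *Ann. Probab.* 11 (1983).

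[DST16] L. Decreusefond, M. Schulte and C. Thäle. Functional Poisson approximation in Kantorovich–Rubinstein distance with applications to U-statistics and stochastic geometry. *Ann. Probab.* 44 (2016).

[Gry19] J. Grygierek. Poisson fluctuations for edge counts in high-dimensional random geometric graphs. arXiv:1905.11221.

[HPR24] C. Hillairet, T. Peyrat and A. Réveillac. Poisson imbedding meets the Clark–Ocone formula. arXiv:2404.07541.

[Kro17] K. Krokowski. Poisson approximation of Rademacher functionals by the Chen–Stein method and Malliavin calculus. *Commun. Stoch. Anal.* 11 (2017).

[LP11a] G. Last and M. D. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields* 150 (2011).

[LP11b] G. Last and M. D. Penrose. Martingale representation for Poisson processes with applications to minimal variance hedging. *Stochastic Process. Appl.* 121 (2011).

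[LPS16] G. Last, G. Peccati and M. Schulte. Normal approximation on Poisson spaces: Mehler's formula, second order Poincaré inequalities and stabilization. *Probab. Theory Related Fields* 165 (2016).

[Pec11] G. Peccati. The Chen–Stein method for Poisson functionals. arXiv:1112.5051.

[PS21] F. Pianoforte and M. Schulte. Poisson approximation with applications to stochastic geometry. arXiv:2104.02528.

[Tra22] T. Trauthwein. Quantitative CLTs on the Poisson space via Skorohod estimates and p-Poincaré inequalities. arXiv:2212.03782.

[TY26] T. Trauthwein and J. E. Yukich. Second-order Poincaré inequalities and localization on the Poisson space. arXiv:2605.23292.

[Zhe26] G. Zheng. Four-moment criteria for Poisson convergence on Poisson and Rademacher chaoses. arXiv:2608.12451.
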